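\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Supergradients of Submodular Functions from a Nearest Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iyer and Bilmes~\cite{IB15} base their concave theory of submodular functions on three explicit supergradients, each of which gives a modular upper bound that is tight at a prescribed set. The known proof goes through two inequalities of Nemhauser, Wolsey and Fisher~\cite{NWF}, which come from telescoping sums. We give a proof of a few lines that treats the three vectors together and uses no auxiliary lemma and no telescoping. We subtract the vector from the function, take a maximizer nearest to the prescribed set, and observe that the two sets cannot differ in any element. We then show that the same argument covers every fixed choice of marginal values that is a supergradient of all submodular functions.
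\end{abstract}

\section{Introduction}

Let $V=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R$ is \emph{submodular} if
\begin{equation}\label{eq:sub}
f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq V.
\end{equation}
We abbreviate $S\cup\{j\}$ to $S+j$ and $S\setminus\{j\}$ to $S-j$, and put $f(j|S)\triangleq f(S+j)-f(S)$. Eqn.~\eqref{eq:sub} for the pair $S+j,T$ is the \emph{diminishing returns} property:
\begin{equation}\label{eq:dr}
f(j|S)\ge f(j|T)\qquad\text{whenever }S\subseteq T\subseteq V-j.
\end{equation}
A vector $x\in\mathbb R^V$ is identified with the modular function $x(S)=\sum_{j\in S}x(j)$. We assume neither monotonicity nor $f(\emptyset)=0$.

\paragraph{Submodularity and supergradients:}
A vector $x$ is a \emph{supergradient} of $f$ at $X$ if $X$ maximizes $f-x$. Equivalently, $f(X)+x(Y)-x(X)$ is an upper bound on $f(Y)$ for every $Y$. The main theorem of \cite{IB15} (Theorem~6.8 there, and Theorem~10 in the shorter version~\cite{IB20}) exhibits three supergradients at every set, each with a single marginal value of $f$ in every coordinate. That theorem is our subject.

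\subsection{Motivation and Past Work}

Two of the three bounds are known in integer programming as the submodular inequalities of Nemhauser and Wolsey~\cite{NW,AA,AN}. In machine learning they drive majorization-minimization algorithms~\cite{JB,IJB}. The proofs in \cite{IB15,IB20} quote two inequalities from~\cite{NWF}, weaken them and rearrange the result. A variant first makes $f$ monotone and then quotes the monotone case of those inequalities (see~\cite[Section~2]{KY}). These are the simplest proofs we know of, and we recall both in Section~\ref{sec:old}.

Our ingredients are also classical. Using the sign of one marginal value to decide whether an element lies in a maximizer is the idea behind the preservation rules of Goldengorin~\cite{G}, which build on work of Cherenin. It is used to shrink the search space for maximization in~\cite{MZL}, and for minimization in \cite{F} and \cite[Theorem~5.3]{IJB}. Choosing an optimizer nearest to a given point is a standard device in discrete convex analysis~\cite{M}. Our observation is that, for $f-x$ and with ties broken in this way, such reasoning leaves $X$ as the only candidate.

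\subsection{Our Contributions}

\begin{itemize}
\item We prove the supergradient theorem, for all three vectors and every submodular function, directly from Eqn.~\eqref{eq:dr} (Theorem~\ref{thm:main}).
\item We show that the argument proves every true statement of the same form, and we describe these statements by permutations of $V$ (Theorem~\ref{thm:all}). We have not found this characterization in the literature.
\end{itemize}

\subsection{Road-Map of this paper}

Section~\ref{sec:review} gives the definitions and reviews the earlier proofs. Section~\ref{sec:new} contains the new proof. Section~\ref{sec:all}, which that proof does not need, determines how far the argument extends.

\section{Semidifferentials of a Submodular Function}\label{sec:review}

\subsection{The Subdifferential and the Superdifferential}

On the convex side, the subdifferential at $X$ consists of the vectors $x$ for which $X$ minimizes $f-x$. Its extreme points are the greedy vectors of the permutations that list $X$ first~\cite{E,F}. On the concave side, the superdifferential is
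\[
\partial^f(X)\triangleq\{x\in\mathbb R^V: f(Y)-x(Y)\le f(X)-x(X)\text{ for all }Y\subseteq V\}.
\]
The three vectors of \cite{IB15} are defined as follows:
\[
\begin{array}{c|cc}
 & j\in X & j\notin X\\ \hline
\hat g_X(j) & f(j|X-j) & f(j|\emptyset)\\
\check g_X(j) & f(j|V-j) & f(j|X)\\
\bar g_X(j) & f(j|V-j) & f(j|\emptyset)
\end{array}
\]

\subsection{The earlier proofs}\label{sec:old}

This subsection is for comparison only. The proof in \cite{IB15} starts from
\begin{align*}
f(Y)&\le f(X)-\sum_{j\in X\setminus Y}f(j|X-j)+\sum_{j\in Y\setminus X}f(j|X\cap Y),\\
f(Y)&\le f(X)-\sum_{j\in X\setminus Y}f(j|(X\cup Y)-j)+\sum_{j\in Y\setminus X}f(j|X).
\end{align*}
To obtain the first, one telescopes $f$ along chains from $X\cap Y$ to $X$ and to $Y$, bounds each term, and subtracts. The second is obtained likewise from $X\cup Y$. The coefficients depend on $Y$, so they are relaxed by a further use of submodularity. The sums are then regrouped into modular functions.

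The variant checks that $f^*(S)=f(S)-\sum_{j\in S}f(j|V-j)$ is monotone, and telescopes to get
\[
f^*(Y)\le f^*(X\cup Y)\le f^*(X)+\sum_{j\in Y\setminus X}f^*(j|X).
\]
Translating back to $f$ gives $\check g_X$. One still has to derive $\hat g_X$, by complementation, and $\bar g_X$, by relaxing coefficients.

\section{Supergradients from a Nearest Maximizer}\label{sec:new}

\subsection{The three supergradients}

\begin{theorem}[{\cite[Theorem~6.8]{IB15}}]\label{thm:main}
Let $f$ be submodular and $X\subseteq V$. Then $\hat g_X$, $\check g_X$ and $\bar g_X$ lie in $\partial^f(X)$. In particular, $\partial^f(X)\ne\emptyset$.
\end{theorem}

\begin{proof}
Let $x$ be one of the three vectors, and let $Y$ be a maximizer of $f-x$ with $|Y\sd X|$ as small as possible. We show that $Y=X$. Moving $Y$ one element closer to $X$ strictly lowers $f-x$. Together with Eqn.~\eqref{eq:dr}, this gives
\begin{align}
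x(j)&<f(j|Y-j)\le f(j|\emptyset) &&\text{for all }j\in Y\setminus X,\label{eq:out}\\
x(j)&>f(j|Y)\ge f(j|V-j) &&\text{for all }j\in X\setminus Y.\label{eq:in}
\end{align}

If $x=\bar g_X$, no $j$ can satisfy either line, so $Y=X$.

If $x=\hat g_X$, Eqn.~\eqref{eq:out} forces $Y\subseteq X$. Any $j\in X\setminus Y$ would then have $f(j|Y)\ge f(j|X-j)=x(j)$, contrary to Eqn.~\eqref{eq:in}.

If $x=\check g_X$, Eqn.~\eqref{eq:in} forces $Y\supseteq X$. Any $j\in Y\setminus X$ would then have $f(j|Y-j)\le f(j|X)=x(j)$, contrary to Eqn.~\eqref{eq:out}.
\end{proof}

The earlier proofs are already elementary, so we say exactly what has been saved. They estimate $f(Y)-f(X)$ for an arbitrary $Y$, and therefore have to add up marginal values along chains. Here a single set $Y$ is examined, and one marginal value is enough for each contradiction. The chains, the sums, the intermediate inequalities and the reductions between the three vectors all disappear. Submodularity appears four times in the whole proof, each time as one instance of Eqn.~\eqref{eq:dr}.

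\subsection{Inner bounds on the superdifferential}

For $g\in\mathbb R^V$, define the orthant
\[
O_X(g)\triangleq\{x: x(j)\le g(j)\text{ for }j\in X,\ \ x(j)\ge g(j)\text{ for }j\notin X\}.
\]
The inner bounds of \cite[Lemma~6.9]{IB15} now follow.

\begin{corollary}\label{cor:inner}
For a submodular function $f$,
\[
O_X(\bar g_X)\subseteq O_X(\hat g_X)\cap O_X(\check g_X),\qquad
\operatorname{conv}\bigl(O_X(\hat g_X)\cup O_X(\check g_X)\bigr)\subseteq\partial^f(X).
\]
\end{corollary}

\begin{proof}
The first inclusion is Eqn.~\eqref{eq:dr}, coordinate by coordinate. If $g\in\partial^f(X)$ and $x\in O_X(g)$, then $X$ maximizes both $f-g$ and $g-x$, and hence $f-x$. Theorem~\ref{thm:main} and the convexity of $\partial^f(X)$ give the second inclusion.
\end{proof}

\section{Characterization of Supergradients given by Marginal Values}\label{sec:all}

Fix $X$. Each of the three vectors has the form $x(j)=f(j|T_j)$, with sets $T_j\subseteq V-j$ that do not depend on $f$. We show that the argument above succeeds whenever such a formula is valid for all submodular functions.

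\subsection{A family of test functions}

Call two sets \emph{comparable} if one contains the other. For $Y\subseteq V$, define
\[
\phi_Y(S)\triangleq
\begin{cases}
1-|S\sd Y| & \text{if $S$ is comparable with $Y$},\\
0 & \text{otherwise.}
\end{cases}
\]
Thus $\phi_Y(Y)=1$, and $\phi_Y(S)\le0$ for all $S\ne Y$.

\begin{lemma}\label{lem:test}
The function $\phi_Y$ is submodular.
\end{lemma}

\begin{proof}
It suffices to check Eqn.~\eqref{eq:sub} for incomparable $S$ and $T$. If both are comparable with $Y$, then both are subsets of $Y$ or both are supersets of $Y$. On either family $\phi_Y$ is an affine function of cardinality, so equality holds.

Otherwise we may assume that $T$ is incomparable with $Y$. Then $\phi_Y(T)=0$. Neither $S\cap T$ nor $S\cup T$ equals $Y$, so both have value at most $0$. It remains to see that one of them has value at most $\phi_Y(S)$. This holds for $S\cap T$ if $S\subseteq Y$, for $S\cup T$ if $S\supseteq Y$, and for both in the remaining case, where $\phi_Y(S)=0$.
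\end{proof}

\subsection{Supergradients from permutations}

Given a permutation $\sigma$ of $V$, let $P_j$ and $Q_j$ be the sets of elements listed before and after $j$, respectively. Define
\[
C^\sigma_j\triangleq
\begin{cases}
(X\cap P_j)\cup Q_j & \text{if }j\in X,\\
X\cap P_j & \text{if }j\notin X,
\end{cases}
\qquad\qquad g^\sigma_X(j)\triangleq f(j|C^\sigma_j).
\]
Listing $X$ first gives $\check g_X$, and listing $X$ last gives $\hat g_X$. The same marginal values occur in a run of the double greedy algorithm~\cite{BFNS} that uses the order $\sigma$ and outputs $X$.

\begin{theorem}\label{thm:all}
Given $X\subseteq V$ and sets $T_j\subseteq V-j$ for $j\in V$, the following are equivalent:
\begin{enumerate}
\item[(a)] For every submodular $f$, the vector $x(j)=f(j|T_j)$ lies in $\partial^f(X)$.
\item[(b)] For every $Y\ne X$, some $j\in Y\setminus X$ has $T_j\subseteq Y$, or some $j\in X\setminus Y$ has $T_j\supseteq Y$.
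\item[(c)] There is a permutation $\sigma$ with $T_j\subseteq C^\sigma_j$ for all $j\notin X$ and $T_j\supseteq C^\sigma_j$ for all $j\in X$.
\end{enumerate}
In particular, $g^\sigma_X\in\partial^f(X)$ for every submodular $f$ and every $\sigma$.
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). Let $Y$ be a maximizer of $f-x$ nearest to $X$. Eqns.~\eqref{eq:out} and~\eqref{eq:in} hold, since their derivation did not use the form of $x$. If $Y\ne X$, take $j$ from (b). By Eqn.~\eqref{eq:dr}, either $j\in Y\setminus X$ and $x(j)\ge f(j|Y-j)$, or $j\in X\setminus Y$ and $x(j)\le f(j|Y)$. Both are impossible.

(a)$\Rightarrow$(b). Suppose that (b) fails at $Y$, and take $f=\phi_Y$, which is submodular by Lemma~\ref{lem:test}. For $j\in Y\setminus X$, we have $T_j\not\subseteq Y$ and $j\in Y\setminus T_j$. So $T_j$ is incomparable with $Y$ and $T_j+j\ne Y$, which gives $x(j)\le0$. For $j\in X\setminus Y$, we have $Y\not\subseteq T_j$ and $j\notin Y$. So $T_j+j$ is incomparable with $Y$ and $T_j\ne Y$, which gives $x(j)\ge0$. Hence $x(Y)-x(X)\le0<f(Y)-f(X)$, and (a) fails.

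(c)$\Rightarrow$(b). Let $j$ be the first element of $Y\sd X$ in the order $\sigma$, so that $Y\cap P_j=X\cap P_j$. If $j\in Y\setminus X$, then $T_j\subseteq C^\sigma_j\subseteq Y$. If $j\in X\setminus Y$, then $T_j\supseteq C^\sigma_j\supseteq Y$.

(b)$\Rightarrow$(c). Applying (b) to $X\sd\{j\}$ shows that $T_j\subseteq X$ for $j\notin X$, and $T_j\supseteq X-j$ for $j\in X$. We build $\sigma$ from left to right. Let $P\ne V$ be the set already listed. Apply (b) to $Y=X\sd(V\setminus P)$, and list the resulting element $j\in V\setminus P$ next. If $j\notin X$, then $T_j\subseteq X\cap Y=C^\sigma_j$. If $j\in X$, then $T_j\supseteq(X\cup Y)-j=C^\sigma_j$.
\end{proof}

The vectors $g^\sigma_X$ can lie outside the inner bounds of Corollary~\ref{cor:inner}.

\begin{example}
Let $V=\{1,2,3\}$, $X=\{1\}$ and
\[
f(S)=\min\{1,|S\cap\{1,2\}|\}+\min\{1,|S\cap\{1,3\}|\}.
\]
Then $\hat g_X=(2,1,1)$ and $\check g_X=(0,0,0)$. Both orthants, and hence their convex hull, satisfy $x(1)\le2x(3)$. The order $\sigma=(2,1,3)$ gives the supergradient $g^\sigma_X=(1,1,0)$, which violates this inequality.
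\end{example}

\section{Conclusions and Future Work}

The supergradient theorem of Iyer and Bilmes follows from diminishing returns applied at one nearest maximizer, and so does every other valid formula of the same type. We close with two questions.
\begin{itemize}
\item For which submodular functions is $\partial^f(X)$ the convex hull of the orthants $O_X(g^\sigma_X)$?
\item Can the freedom to choose $\sigma$ improve the constrained minimization algorithms of~\cite{IJB}?
\end{itemize}

\end{document}
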